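# Robust but Uncertifiable: Improving on Bagging's Certificate against Data Poisoning Can Be NP-Hard Even When Robust Learning Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

A *certified defense* against data poisoning reports, with each prediction, a number of training examples that can be poisoned without changing it. Bagging with subsamples of size $k$ certifies order $n/k$ of $n$ examples. Many learners tolerate far more on the data they were designed for, so one may hope to certify that robustness too. We prove that this is impossible in general unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

For every small fixed $\epsilon>0$, we construct parity tasks in dimension $d$, with $n=\mathrm{poly}(d)$, on which one polynomial-time learner withstands $(1/4-\epsilon)n$ poisoned examples and bagging certifies $\Omega(n/d)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time certified defense, whatever classifier it uses, falls to nearly chance-level certified accuracy on some of these tasks at $n/d^{1-\epsilon}$ flipped labels. On a second family, an efficient learner withstands $(1/2-\epsilon)n$ poisoned examples, yet under the same assumption bagging's certified size cannot be improved by any constant factor. The assumption is necessary. The proofs build on a recent theorem of Hair and Sahai on the minimum distance of codes.

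## 1 Introduction

In a *data poisoning attack*, an attacker modifies, deletes or inserts training examples to change what a learner predicts. Defenses offer two kinds of proof. A *robust learner* is provably accurate under attack, provided that the clean data satisfy a distributional assumption. Efficient robust learners often tolerate a constant fraction of poisoned examples (Diakonikolas and Kane, 2023). A *certified defense* makes a claim about the training set in hand, and the claim is valid without any assumption on the data.

Jia, Cao and Gong (2021) showed that bagging (Breiman, 1996) makes any base learner certifiable. The certified poisoning size is of order $n/k$, where $k$ is the number of examples given to each base classifier. Other general defenses have the same scale (Levine and Feizi, 2021; Wang et al., 2022a; Rezaei et al., 2023). Accurate base classifiers need large $k$, so only a small fraction of the data is covered.

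The known explanations of this scale leave a basic question open. The tightness theorem of Jia et al. concerns bagging with a fragile base learner. Statistical lower bounds (Gao et al., 2021; Hanneke et al., 2022; Wang et al., 2022b) concern tasks on which every learner can be attacked. In both cases the certificate is small because an attack exists. Suppose instead that we already have an efficient learner that no attack can break. *Is there then an efficient certified defense that does better than bagging?*

We show that in general there is not, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Our first result concerns parities in dimension $d$, for which bagging always certifies $\Omega(n/d)$. We construct feature distributions on which an efficient learner tolerates almost $n/4$ poisoned examples, for every target parity. No efficient defense certifies $n/d^{1-\epsilon}$ on all of these tasks with accuracy noticeably above chance. The defender is free to discard the robust learner and design a classifier that is easier to certify.

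Our second result determines the constant. On another family of tasks, an efficient learner tolerates almost $n/2$ poisoned examples. Under the same assumption, the three formulas of Jia et al. for modification, deletion and insertion are asymptotically the best sizes that an efficient defense can certify on this family.

Our contributions are the following:

- Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we separate efficient robustness from efficient certified robustness by a factor $\Omega(d^{1-\epsilon})$. For parities, bagging shows that the exponent is optimal.
- We show that every deterministic efficient learner can be certified without loss if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. Unless the polynomial hierarchy collapses, even short proofs supplied by an unbounded prover do not close the gap.
- We show that it is NP-hard to distinguish binary linear codes that one fixed efficient algorithm decodes from almost a quarter of errors from codes in which almost every coordinate lies in a very light codeword.

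Our tasks are built for the lower bound, and they do not rule out better certificates for particular natural datasets. The one recent result that the lower bounds use is Theorem 1.6 of the preprint of Hair and Sahai (2026), stated below as Fact 2. All proofs are in the appendices.

## 2 Robustness versus Certified Robustness

A *task* is a distribution $P$ on $\{0,1\}^d\times\{0,1\}$. It is a *parity task* if $y=\langle\theta,\mathbf x\rangle \bmod 2$ for some fixed $\theta$. The training set $\mathcal D$ is a multiset of $n$ independent examples from $P$. The testing example $(\mathbf x,y)$ is a further independent example.

**Data poisoning attacks:** Following Jia et al., the training sets reachable with $r$ poisoned examples are
$$B(\mathcal D,r)=\{\mathcal D' : \max\{|\mathcal D|,|\mathcal D'|\}-|\mathcal D\cap\mathcal D'|\le r\}.$$
We also consider attacks that only modify, only delete, only insert, or only flip labels.

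**Robust learners:** A learner $h$ predicts the label $h(\mathcal D,\mathbf x)$. Its *robust accuracy* is
$$RA_r=\Pr\big(h(\mathcal D',\mathbf x)=y\ \text{ for all }\mathcal D'\in B(\mathcal D,r)\big).$$
Thus the attacker knows $\mathcal D$ and $\mathbf x$ and has unlimited computing power.

**Certified defenses:** An *efficient certified defense with error $\alpha$* consists of a learner $h$ and a randomized polynomial-time algorithm Certify. On input $(\mathcal D,\mathbf x)$, Certify abstains or outputs a *claim* $(l,r^*)$. The claim is *true* if $h(\mathcal D',\mathbf x)=l$ for every $\mathcal D'$ reachable by an allowed attack of size at most $r^*$. On every input, the probability of a false claim must be at most the constant $\alpha$. The *certified accuracy* is
$$CA_r=\Pr\big(\text{Certify}(\mathcal D,\mathbf x)=(y,r^*)\text{ for some }r^*\ge r\big).$$
The learner $h$ need not be efficiently computable, and it may depend on the coins of Certify. The definition therefore covers bagging with Monte Carlo certification, randomized smoothing and random partitions.

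**Main results:** The idea behind the lower bounds is that a robust learner may rely on a property of the data that it cannot check, while a certified defense may not. We attach tasks to each Boolean formula. If the formula is unsatisfiable, an efficient learner corrects a constant fraction of poisoned examples. If it is satisfiable, a tiny attack hides almost any testing label. A defense that certifies well in the first case would therefore decide satisfiability.

Throughout, $\epsilon\in(0,1/10)$ is a fixed rational number.

**Theorem 1 (Separation for Parities).** *Fix an integer $a\ge3$. There is a family $\mathcal P$ of parity tasks of unbounded dimension, closed under changing the target parity, such that the following hold with $n=d^a$.*

1. *One deterministic polynomial-time learner has $RA_{(1/4-\epsilon)n}\ge1-2^{-d}$ on every task in $\mathcal P$.*
2. *Bagging with $k=\lceil10d/\epsilon\rceil$ and Gaussian elimination as the base learner has $CA_{\lfloor n/(8k)\rfloor}\ge1-\epsilon$ on every parity task of sufficiently large dimension.*
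3. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every efficient certified defense with error $\alpha$ has*
$$CA_{n/d^{1-\epsilon}}\le\tfrac12+\alpha+\epsilon$$
*on some tasks in $\mathcal P$ of arbitrarily large dimension. This holds even if its claims cover only label flips.*

The next theorem removes the slack $d^\epsilon$, on a different family.

**Theorem 2 (Tightness of Bagging's Constants).** *There is a family of tasks with an unbounded parameter $M$, and with $n$ and $d$ polynomial in $M$, that has the following properties. Let $r_0=n/(2M)$ for modification attacks, and $r_0=n/M$ for deletion attacks or insertion attacks.*

1. *One deterministic polynomial-time learner has $RA_{(1/2-\epsilon)n}=1-o(1)$ on the family.*
2. *For each of the three attack types and every $1\le k\le\sqrt M$, bagging with a lookup base learner and the corresponding certificate of Jia et al. (their Corollaries 1–3) has $CA_{(1-\epsilon)r_0}=1-o(1)$ on the family.*
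3. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every efficient certified defense with error $\alpha$ for that attack type has $CA_{(1+\epsilon)r_0}\le\frac12+\alpha+\epsilon$ on some tasks with arbitrarily large $M$.*

The last theorem of this section concerns the role of the assumption.

**Theorem 3 (Complexity of Certification).**

1. *$\mathsf{NP}\subseteq\mathsf{BPP}$ is equivalent to the following statement. For every deterministic polynomial-time learner and every $\alpha>0$, some efficient certified defense with error $\alpha$ has $CA_r\ge RA_r-\alpha$ on all tasks and for all $r\le n$.*
2. *Let a deterministic polynomial-time verifier check proofs of polynomial length, and let it accept only true claims about some learner. Unless the polynomial hierarchy collapses, $\mathcal P$ has tasks of arbitrarily large dimension on which a provable claim $(y,r^*)$ with $r^*\ge n/d^{1-\epsilon}$ exists with probability at most $\frac12+\epsilon$.*
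3. *If one-way functions exist, there is a polynomial-time sampler that, on input $1^s$, outputs a task lying in $\mathcal P$ with probability at least $1-2^{-s}$. For every efficient certified defense with error $\alpha$ and all large $s$, the expected value of $CA_{n/d^{1-\epsilon}}$ on this task is at most $\frac12+\alpha+\epsilon$.*

**Remark 1:** The obstacle is purely computational. With unlimited time, exhaustive search certifies the full robustness of the learners in Theorems 1 and 2.

**Remark 2:** The lower bound in Theorem 1 uses the validity of claims only on training sets drawn from noiseless parity tasks. It therefore also applies to a defense that assumes this much about its input.

**Remark 3:** Closure under changing the parity means that the robust learner has no prior knowledge of the target. Its advantage comes from the feature distribution.

## 3 Constructing the Tasks and the Robust Learner

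We first describe the codes behind our tasks, and then the tasks and the learner.

**Decodable codes versus fragile codes:** Hair and Sahai show that it is NP-hard to distinguish codes of large distance from codes with one light codeword. This falls short of our needs in three ways. A single light codeword endangers very few testing examples. Large distance does not provide an efficient decoder. Their distance guarantee is also sublinear in the length. The following theorem closes all three gaps.

**Theorem 4.** *For every fixed rational $\eta\in(0,1/10)$ there are deterministic polynomial-time algorithms Build and Decode with the following properties. Build maps a 3-CNF formula $\varphi$ to a binary linear code $C_\varphi$ of length $N>|\varphi|$ that contains the all-ones word.*

1. *If $\varphi$ is unsatisfiable, then $\mathrm{Decode}(\varphi,w)=c$ whenever $c\in C_\varphi$ and $w$ differs from $c$ in at most $(1/4-\eta)N$ coordinates.*
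2. *If $\varphi$ is satisfiable, then at least $(1-4\eta)N$ coordinates are* fragile*, meaning that they lie in the support of a codeword of weight at most $N^\eta$.*

*The length $N$ can be required to exceed any given constant.*

The proof has three steps. A cascade of sparse parity checks and tensor powers turns one light codeword into almost linearly many independent ones. A further tensor power makes the code efficiently decodable, although no decoder for the original code is available. An expander and an inner code then raise the decoding radius to almost $1/4$ and spread the light words over almost all coordinates.

**The tasks:** Apply Theorem 4 with $\eta=\epsilon/10$. Write $C_\varphi=\{(\langle\theta,g_i\rangle)_{i\le N}\}$, where each $g_i$ is padded with zeros to $N$ bits. Let
$$\mathbf x_i=(g_i,\ \varphi10\cdots0)\in\{0,1\}^d,\qquad d=2N.$$
For $c\in C_\varphi$, the task $P_{\varphi,c}$ outputs $(\mathbf x_i,c_i)$ for a uniform $i\in[N]$. The second half of $\mathbf x_i$ is constant, and $C_\varphi$ contains the all-ones word. These are therefore exactly the parity tasks with this feature distribution. We set
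$$\mathcal P=\{P_{\varphi,c}:\varphi\text{ unsatisfiable},\ c\in C_\varphi\}.$$

**The robust learner:** A majority vote at each $\mathbf x_i$ would lose a factor of two in robustness. Algorithm 1 keeps a soft estimate of each label and tries every way of thresholding it, as in Forney (1966). It returns 0 if any step is undefined.

> **Algorithm 1: RobustLearn**
>
> **Input:** training set $\mathcal D'$ and testing features $\mathbf x\in\{0,1\}^d$.
>
> 1. Read $\varphi$ from the majority of the examples and compute $\mathbf x_1,\dots,\mathbf x_N$. Set $n_0=(1-\epsilon)d^a/N$.
> 2. For each $i$, let $m_i=|\{i':\mathbf x_{i'}=\mathbf x_i\}|$. Let $s_i$ be the number of copies of $(\mathbf x_i,1)$ in $\mathcal D'$ minus the number of copies of $(\mathbf x_i,0)$.
> 3. Let $z_i$ be $\frac12+\frac{s_i}{2m_in_0}$, clipped to $[0,1]$.
> 4. For each $\tau\in\{0,z_1,\dots,z_N\}$, run Decode on the word $(\mathbb I(z_i>\tau))_{i\le N}$.
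> 5. Among the codewords obtained, let $\hat c$ minimize $\|z-\hat c\|_1$. **Return** $\hat c_i$, where $\mathbf x_i=\mathbf x$.

## 4 Related Work

One line of work designs certified defenses. Besides the subsampling and partitioning methods above, there are exact methods for particular learners (Sosnin et al., 2026; Mohgaonkar et al., 2026) and certificates of correctness under realizability (Balcan et al., 2022). Our lower bounds do not depend on how a defense is designed.

A second line studies statistical limits. Gao et al. (2021) formalized robust and certified learning under targeted poisoning. Hanneke et al. (2022) found the optimal realizable error for VC classes. Wang et al. (2022b) conjectured that the tolerable poisoning size is the training set size divided by the sample complexity. Our Lemma 1 is the standard two-point argument from this literature. These statistical bounds apply to robust and certified learners alike, so they cannot separate the two.

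A third line gives computational limits. Moitra and Rohatgi (2023) show hardness of auditing one fixed estimator. Degwekar et al. (2019) and Blanc et al. (2025) combine codes with cryptography to make robust learning itself hard, for test-time perturbations and training noise respectively. For differential privacy, Steinke and Steinke (2026) prove black-box query lower bounds, and Georgiev and Hopkins (2022) derive hardness of high-confidence private parity learning from $\mathsf{NP}\ne\mathsf{RP}$. Like us, the latter exploit a guarantee that must hold on all inputs. We know of no earlier lower bound against all efficient certified poisoning defenses on tasks that have an efficient robust learner.

Our construction borrows several ideas from coding theory. The cascade resembles the recursive codes of Spielman (1996), and reading a word from the diagonal of its tensor square appears in Austrin and Khot (2014). Decoding product codes one axis at a time goes back to Elias (1954). Abbe et al. (2015) give a different reduction from errors to erasures. Our last step follows Alon et al. (1992) and Guruswami and Indyk (2001).

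## 5 Conclusion

Bagging certifies order $n/k$ poisoned examples without knowing anything about its base learner. We showed that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, having an efficient and highly robust learner does not in general allow much more. Larger certificates must use some further property of the task. Two questions remain: whether the factor $d^\epsilon$ in Theorem 1 can be made polylogarithmic under a stronger assumption, and how large the gap is for standard distributions such as Gaussians.

## References

- E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. STOC, 2015.
- N. Alon, J. Bruck, J. Naor, M. Naor, R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inf. Theory*, 1992.
- P. Austrin, S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory*, 2014.
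- M.-F. Balcan, A. Blum, S. Hanneke, D. Sharma. Robustly-reliable learners under poisoning attacks. COLT, 2022.
- G. Blanc, Y. Huang, T. Malkin, R. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.
- R. Boppana, J. Håstad, S. Zachos. Does co-NP have short interactive proofs? *Inf. Process. Lett.*, 1987.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.
- I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- P. Elias. Error-free coding. *IRE Trans. Inf. Theory*, 1954.
- G. D. Forney. Generalized minimum distance decoding. *IEEE Trans. Inf. Theory*, 1966.
- J. Gao, A. Karbasi, M. Mahmoody. Learning and certification under instance-targeted poisoning. UAI, 2021.
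- K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.
- V. Guruswami, P. Indyk. Expander-based constructions of efficiently decodable codes. FOCS, 2001.
- V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- I. Hair, A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
- S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. NeurIPS, 2022.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- J. Jia, X. Cao, N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI, 2021. arXiv:2008.04495.
- A. Levine, S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. ICLR, 2021.
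- A. Mohgaonkar, L. Gosch, M. Sabanayagam, D. Ghoshdastidar, S. Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- A. Moitra, D. Rohatgi. Provably auditing ordinary least squares in low dimensions. ICLR, 2023.
- K. Rezaei, K. Banihashem, A. Chegini, S. Feizi. Run-off election: improved provable defense against data poisoning attacks. ICML, 2023.
- P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
- G. Steinke, T. Steinke. Privately estimating black-box statistics. COLT, 2026.
- W. Wang, A. Levine, S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. ICML, 2022a.
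- W. Wang, A. Levine, S. Feizi. Lethal dose conjecture on data poisoning. NeurIPS, 2022b.

## A Proof of Theorem 1

We use Theorem 4, proved in Appendix D, with $\eta=\epsilon/10$ and $N$ sufficiently large. We begin with the two-point argument.

**Lemma 1.** *Suppose allowed attacks of size at most $r$ turn $\mathcal D_0$ and $\mathcal D_1$ into the same training set. Fix $\mathbf x$, and let $\pi_y$ be the probability that $\mathrm{Certify}(\mathcal D_y,\mathbf x)$ claims label $y$ with size at least $r$. Then $(\pi_0+\pi_1)/2\le\frac12+\alpha$.*

*Proof.* Run Certify on both inputs with the same coins. The two claims prescribe different values of $h$ on the common training set, so at most one is true. Each run makes a false claim with probability at most $\alpha$. Hence $\pi_0+\pi_1\le1+2\alpha$. ∎

**Analyzing the robust learner:** Let the task be $P_{\varphi,c}\in\mathcal P$, and let $r=(1/4-\epsilon)n$. By Chernoff's bound, every $\mathbf x_i$ occurs at least $m_in_0$ times in $\mathcal D$, except with probability $N\exp(-\epsilon^2n/(2N))\le2^{-d}$. Assume this event. Then the vector $z$ computed from $\mathcal D$ equals $c$.

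Any $\mathcal D'\in B(\mathcal D,r)$ arises from at most $r$ deletions and at most $r$ insertions. Since $r<n/2$, Step 1 finds $\varphi$. Inserting or deleting an example with features $\mathbf x_i$ changes $m_i$ entries of $z$, each by at most $1/(2m_in_0)$. Other examples do not affect $z$. Therefore
$$\|z-c\|_1\le\frac r{n_0}=\frac{1/4-\epsilon}{1-\epsilon}N\le\Big(\frac14-\frac{3\epsilon}4\Big)N.\tag{1}$$

For uniform $\tau\in[0,1)$, the expected Hamming distance from $(\mathbb I(z_i>\tau))_i$ to $c$ is $\|z-c\|_1$. Step 4 tries every word of this form, so one call to Decode returns $c$. Part 1 of Theorem 4 implies that $C_\varphi$ has distance at least $(1/2-2\eta)N-1$. This is more than twice the bound in (1), so $c$ is the unique codeword closest to $z$. Thus $\hat c=c$, and every testing label is predicted correctly.

**Analyzing bagging:** The base learner writes $\mathbf x$ as a sum of sampled feature vectors, if possible, and returns the sum of their labels. Otherwise it returns 0.

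Among any $k+1$ vectors in $\mathbb F_2^d$, at most $d$ lie outside the span of the others. By symmetry, $\mathbf x$ lies outside the span of $k$ independent examples with probability at most $d/(k+1)$. A subsample repeats a position of $\mathcal D$ with probability at most $k^2/n$. So the probability $p_y$ that a base classifier predicts $y$ satisfies
$$\mathbb E(1-p_y)\le d/k+k^2/n\le\epsilon/10+o(1).$$
By Markov's inequality, $p_y\ge3/4$ except with probability $0.4\epsilon+o(1)$. In that case, with probability $1-o(1)$, $d$ base classifiers give confidence bounds on the two label probabilities whose gap $G$ is at least $0.45$.

Theorem 1 of Jia et al. certifies size $r$ whenever
$$\max_{|n'-n|\le r}\Big[\Big(\frac{n'}n\Big)^k-2\Big(\frac{\max(n,n')-r}n\Big)^k+1\Big]<G-2n^{-k}.$$
For $r\le n/(8k)$, the left side is at most $e^{1/8}-\frac74+1<0.39$. This proves part 2.

**Bounding certified accuracy for satisfiable formulas:** Let $r=n/d^{1-\epsilon}$. For any formula $\varphi$, let $S(\varphi)$ be the average of $CA_r$ over the tasks $P_{\varphi,c}$ with $c$ uniform in $C_\varphi$.

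Suppose $\varphi$ is satisfiable. Draw the training indices and the testing index $i$ before drawing $c$. With probability at least $1-4\eta$, the index $i$ is fragile. In that case fix a codeword $u$, depending only on $i$, with $u_i=1$ and weight at most $N^\eta$. The expected number of training indices in the support of $u$ is at most $nN^{\eta-1}\le2nd^{\eta-1}$. By Markov's inequality, this number exceeds $r$ with probability at most $2d^{\eta-\epsilon}=o(1)$.

Fix indices for which $i$ is fragile and this number is at most $r$. Pair each codeword $c$ with $c+u$. The two training sets differ by at most $r$ label flips. The two testing examples have the same features and opposite labels. Applying Lemma 1 to each pair gives
$$S(\varphi)\le\tfrac12+\alpha+4\eta+o(1)\le\tfrac12+\alpha+\tfrac\epsilon2.\tag{2}$$

**Deciding satisfiability:** Suppose a defense violates part 3. Then $S(\varphi)>\frac12+\alpha+\epsilon$ for every sufficiently long unsatisfiable $\varphi$. In polynomial time we can sample $c$, $\mathcal D$ and $(\mathbf x,y)$, run Certify, and check whether it claims $y$ with size at least $r$. With $O(\epsilon^{-2})$ repetitions we estimate $S(\varphi)$ within $\epsilon/5$, with probability at least $2/3$. By (2), this decides 3SAT, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

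## B Proof of Theorem 2

We use the following standard fact. It follows by taking powers of explicit constant-degree expanders, which exist for every number of vertices (see Dinur, 2007).

**Fact 1.** *There is an absolute constant $A$ with the following property. For all $V$ and $\lambda\in(0,1)$, one can construct in time $\mathrm{poly}(V,1/\lambda)$ an undirected $L$-regular multigraph on $[V]$ with $L\le(2/\lambda)^A$, whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.*

Let $\Gamma(v)$ be the list of neighbors of $v$. If $f:[V]\to[-1,1]$ has mean at least $\mu>0$, then its neighborhood averages have variance at most $\lambda^2$. Chebyshev's inequality gives
$$\Pr_v\Big(\sum_{b\in\Gamma(v)}f(b)\le0\Big)\le\frac{\lambda^2}{\mu^2}.\tag{3}$$

**Defining the tasks:** Take $C_\varphi$ from Theorem 4 with $\eta=\epsilon/10$. Set $M=\lfloor\sqrt N\rfloor$ and $n=N^3$. Take the graph of Fact 1 on $[N]$ with $\lambda=\epsilon/4$, so that $L$ is constant.

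A task is specified by $\varphi$, codewords $c^1,\dots,c^M\in C_\varphi$ and indices $i_1,\dots,i_M\in[N]$. For $b\in[N]$, the *tag* $T_b$ lists the bits $c^j_v$ for all $j\in[M]$ and $v\in\Gamma(b)$. To generate an example, draw a *cell* $j\in[M]$ and a *block* $b\in[N]$ uniformly and independently, and output
$$\mathbf x=(\varphi,j,i_j,b,T_b),\qquad y=c^j_{i_j}.$$
The family consists of these tasks for unsatisfiable $\varphi$.

**Constructing the robust learner:** The learner reads $\varphi$ by majority and sets $n_0=(1-\epsilon)n/N$. For each block $b$ and each position in its tag, it subtracts the number of examples showing 0 from the number showing 1. It divides by $n_0$ and clips to $[-1,1]$ to obtain a vote. It estimates $c^j_v$ by the sign of the sum of the corresponding votes over $b\in\Gamma(v)$. It then applies Decode to each estimated word and predicts $c^j_{i_j}$, reading $j$ and $i_j$ from $\mathbf x$.

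With probability $1-o(1)$, each block occurs at least $n_0$ times in $\mathcal D$. Suppose the attack inserts or deletes $q_b$ examples of block $b$, where a modification counts as one deletion and one insertion. Each vote of block $b$, signed toward the true bit, is then at least
$$f(b)=\max\{-1,\,1-q_b/n_0\}.$$
Since $\sum_bq_b\le(1-2\epsilon)n$, the mean of $f$ is at least $1-\frac{1-2\epsilon}{1-\epsilon}\ge\epsilon$. By (3), each estimated word has at most $N/16$ errors, and Decode corrects them. This proves part 1.

**Analyzing bagging:** The base learner returns the label of the first sampled example in the cell of $\mathbf x$, or a fair coin if there is none. With probability $1-o(1)$, that cell contains $n_j=(1\pm o(1))n/M$ training examples. The gap between the two label probabilities is then
$$1-(1-n_j/n)^k=(1\pm o(1))k/M.$$
With $n$ base classifiers, the confidence bounds lose $o(1/M)$ with probability $1-o(1)$. The rounding residuals of Jia et al. are also $o(1/M)$. So the usable gap is $G=(1\pm o(1))k/M=o(1)$.

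Up to an additive 1, Corollaries 1–3 of Jia et al. certify
$$n\big(1-(1-G/2)^{1/k}\big),\qquad n\big(1-(1-G)^{1/k}\big),\qquad n\big((1+G)^{1/k}-1\big)$$
modifications, deletions and insertions, respectively. Each equals $(1\pm o(1))r_0$. This proves part 2.

**Deriving the lower bound:** Let $\varphi$ be satisfiable, and choose all the $i_j$ and $c^j$ uniformly and independently. Let $j$ be the testing cell. With probability at least $1-4\eta$, the index $i_j$ is fragile. Fix a codeword $u$, depending only on $i_j$, with $u_{i_j}=1$ and weight at most $N^\eta$.

Replacing $c^j$ by $c^j+u$ flips the label of cell $j$ and changes at most $LN^\eta$ tags. These tags form an $o(1/M)$ fraction of all tags. So with probability $1-o(1)$, the testing features do not change, and the number $t$ of training examples that change is at most $(1+\epsilon/2)n/M$. These events do not depend on the codewords.

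The two training sets can be made equal by $\lceil t/2\rceil$ modifications of each, by $t$ deletions from each, or by $t$ insertions into each. In every case the size is at most $(1+\epsilon)r_0$. By Lemma 1, the average of $CA_{(1+\epsilon)r_0}$ satisfies (2). The last paragraph of Appendix A now proves part 3. ∎

## C Proof of Theorem 3

**Part 1:** Let $h$ be a deterministic polynomial-time learner. For $r\le n$, deciding whether some $\mathcal D'\in B(\mathcal D,r)$ has $h(\mathcal D',\mathbf x)\ne h(\mathcal D,\mathbf x)$ is in NP. If $\mathsf{NP}\subseteq\mathsf{BPP}$, we answer this for all $r\le n$ with total error at most $\alpha$. We output $h(\mathcal D,\mathbf x)$ with the largest safe size, which gives $CA_r\ge RA_r-\alpha$.

Conversely, apply the statement to Algorithm 1 with $\alpha=1/10$. The resulting defense has $CA_{(1/4-\epsilon)n}\ge0.9-2^{-d}$ on $\mathcal P$. By Theorem 1, $\mathsf{NP}\subseteq\mathsf{BPP}$.

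**Part 2:** Consider the inefficient procedure that outputs the provable claim of largest size, and abstains if there is none. It has error 0. The proof of (2) does not use efficiency, so (2) holds for it with $\alpha=0$.

Suppose part 2 fails. Then unsatisfiability has the following Arthur–Merlin protocol. Arthur publicly samples $O(\epsilon^{-2})$ independent copies of $(c,\mathcal D,\mathbf x,y)$. He accepts if Merlin proves a claim $(y,r^*)$ with $r^*\ge n/d^{1-\epsilon}$ for more than a $\frac12+\frac{3\epsilon}4$ fraction of them. Hoeffding's inequality gives completeness and soundness. Thus $\mathsf{coNP}\subseteq\mathsf{AM}$, and the polynomial hierarchy collapses (Boppana et al., 1987).

**Part 3:** One-way functions give a pseudorandom generator from $s$ bits to $2s$ bits (Håstad et al., 1999). For $w\in\{0,1\}^{2s}$, let $\varphi_w$ be a 3-CNF formula of length at least $s$ that is satisfiable exactly when $w$ is in the generator's range. The sampler draws $w$ and $c\in C_{\varphi_w}$ uniformly and outputs $P_{\varphi_w,c}$. The formula is unsatisfiable with probability at least $1-2^{-s}$.

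For pseudorandom $w$, the bound (2) holds. Moreover, $S(\varphi_w)$ is the acceptance probability of a polynomial-time test of $w$. Its expectation therefore changes negligibly when $w$ is made uniform. ∎

## D Proof of Theorem 4

All codes are binary and linear. The tensor power $C^{\otimes m}$ consists of the $m$-dimensional arrays whose axis-parallel lines all belong to $C$. Its minimum distance is $\mathrm{dist}(C)^m$. We use Fact 1 and three more known results.

**Fact 2 (Hair and Sahai, 2026, Theorem 1.6).** *For every fixed $\beta\in(0,1)$, a deterministic polynomial-time algorithm maps a 3-CNF formula to a code $C_0$ of length $\ell$ and an integer $R\ge1$. If the formula is satisfiable, then $\mathrm{dist}(C_0)\le R$. Otherwise $\mathrm{dist}(C_0)>\ell^{1-\beta}R$, where the zero code has infinite distance.*

**Fact 3 (Guruswami et al., 2009).** *For fixed $\xi>0$ and all $2\le K\le V$, there is an explicit bipartite graph with $V$ left vertices, left degree $Q=\mathrm{polylog}(V)$ and at most $Q^2K^{1+\xi}$ right vertices, in which every left set $U$ with $|U|\le K$ has at least $\frac34Q|U|$ neighbors.*

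**Fact 4 (Reed–Solomon codes concatenated with Hadamard codes; Forney, 1966).** *For fixed $\eta$, there is an explicit linear encoding of $L$ bits into $O(L^2)$ bits under which every nonzero message has relative weight between $\rho=\frac12-\eta$ and $\frac12$. Any fraction of errors below $\rho/2$ can be corrected in polynomial time.*

Take $A$ from Fact 1 to be an integer, and fix the constants
$$\delta=\frac{\eta}{10A+1},\qquad t=\lceil4/\delta\rceil,\qquad m=\lceil1/\delta\rceil.$$
Call a code of length $V$ *rich* if it contains at least $V^{1-\delta}$ linearly independent words of weight at most $V^\delta$.

**Normalizing the starting code:** Apply Fact 2 with $\beta=1/t$. If $C_0=\{0\}$, then $\varphi$ is unsatisfiable, and we replace $C_0$ by $\{00,11\}$. Otherwise, if $R\ge\ell^\beta$, then $\varphi$ is satisfiable, and we replace $C_0$ by $\mathbb F_2^2$. Now $\ell\ge2$, and
$$\varphi\text{ satisfiable}\Rightarrow\mathrm{dist}(C_0)\le\ell^{1/t},\qquad\varphi\text{ unsatisfiable}\Rightarrow\mathrm{dist}(C_0)\ge\ell^{1-1/t}.\tag{4}$$
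Tensor powers preserve (4). At polynomial cost, we may therefore assume that $\ell$ exceeds both $|\varphi|$ and any given constant.

**Step 1: Creating many light words.**

**Lemma 2.** *In polynomial time one can construct a code $C_1$ of length $N_1=t\ell^t$ that is rich if $\varphi$ is satisfiable, and has distance at least $N_1^{1-\delta}$ otherwise.*

*Proof.* For $1\le i<t$, we first choose an $\ell^{t-i-1}\times\ell^{t-i}$ binary matrix $H_i$ with two properties:

- Every column has weight at most $\ell^{1/t}$.
- Every nonzero vector in $\ker H_i$ has weight at least $\ell^{t-i-2}$.

If $t-i\le2$, take $H_i=0$. Otherwise use Fact 3 with $V=\ell^{t-i}$, $K=\ell^{t-i-2}$ and $\xi=1/(2t)$. The number of right vertices is at most $\mathrm{polylog}(\ell)\,\ell^{t-i-3/2}\le\ell^{t-i-1}$. Let $H_i$ be the adjacency matrix modulo 2, padded with zero rows. A nonempty left set $U$ of size at most $K$ has more than $Q|U|/2$ neighbors. Some right vertex therefore receives exactly one edge from $U$, so the indicator of $U$ is not in the kernel.

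A word of $C_1$ is a tuple $(Z_1,\dots,Z_t)$. Here $Z_i$ is a matrix with $\ell^{t-i}$ rows and with columns indexed by $[\ell]^i$. Let $\mathrm{diag}(Z_{i+1})$ be the submatrix of $Z_{i+1}$ formed by the columns whose last two indices are equal. Its columns are again indexed by $[\ell]^i$. We impose the linear conditions
$$\text{every row of }Z_i\text{ lies in }C_0^{\otimes i}\quad(i\le t),\qquad H_iZ_i=\mathrm{diag}(Z_{i+1})\quad(i<t).\tag{5}$$

Suppose $\varphi$ is unsatisfiable. Given a nonzero word, let $i$ be largest with $Z_i\ne0$. If $i<t$, then $H_iZ_i=0$, so a nonzero column of $Z_i$ has weight at least $\ell^{t-i-2}$. Thus $Z_i$ has at least $\ell^{t-i-2}$ nonzero rows, which is also trivially true for $i=t$. By (4), each nonzero row has weight at least $\ell^{i(1-1/t)}\ge\ell^{i-1}$. The word therefore has weight at least
$$\ell^{t-3}\ge t\ell^{t-4}\ge N_1^{1-\delta}.$$

Suppose $\varphi$ is satisfiable. Let $u\in C_0$ be nonzero with weight at most $\ell^{1/t}$. For any unit vector $v_1\in\mathbb F_2^{\ell^{t-1}}$, define
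$$v_{i+1}=H_iv_i,\qquad Z_i=v_i\,(u^{\otimes i})^{\mathsf T}.$$
Since $u_j^2=u_j$, we have $\mathrm{diag}(Z_{i+1})=v_{i+1}(u^{\otimes i})^{\mathsf T}=H_iZ_i$. So (5) holds. Both $v_i$ and $u^{\otimes i}$ have weight at most $\ell$, so the word has weight at most $t\ell^2\le N_1^\delta$. The $\ell^{t-1}\ge N_1^{1-\delta}$ choices of $v_1$ give linearly independent matrices $Z_1$. Hence $C_1$ is rich. ∎

**Step 2: Obtaining an efficient decoder.**

**Lemma 3.** *Given any code $C$ and a bound $2\le\Delta\le\mathrm{dist}(C)$, one can decode $C^{\otimes m}$ from any $E<(\Delta/2)^{m-1}/m$ errors in time polynomial in its length.*

*Proof.* Let $\sigma=\Delta/2$. Make $m$ passes, where pass $i$ treats each line in direction $i$. If the line has fewer than $\sigma$ erasures and some word of $C$ agrees with all its unerased entries, overwrite the line with that word. Otherwise erase the whole line. This requires only Gaussian elimination.

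A line is overwritten with a wrong word only if it contained more than $\sigma$ errors, since distinct codewords differ in at least $2\sigma$ places. A line is erased only if it contained an error or at least $\sigma$ erasures.

After pass $i$, consider the subarrays obtained by fixing the first $i$ coordinates. Let $e_i$ and $f_i$ be the largest numbers of errors and of erasures in such a subarray. Then $e_0\le E$ and $f_0=0$. Pass $i+1$ acts on lines inside each of these subarrays, and fixing coordinate $i+1$ selects one entry from each line. Hence
$$e_{i+1}\le e_i/\sigma,\qquad f_{i+1}\le e_i+f_i/\sigma.$$
By induction, $e_i\le E/\sigma^i$ and $f_i\le iE/\sigma^{i-1}$. So $e_m<1$ and $f_m<1$, and every entry is correct. ∎

Let $C_2=C_1^{\otimes m}$, of length $N_2=N_1^m$. If $\varphi$ is satisfiable, then $C_2$ is rich, because tensor products of independent words are independent and their weights multiply. If $\varphi$ is unsatisfiable, Lemma 3 corrects $N_2^{1-3\delta}$ errors, because
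$$\frac{(N_1^{1-\delta}/2)^{m-1}}m\ge\frac{N_2^{1-2\delta}}{m2^m}>N_2^{1-3\delta}.$$

**Step 3: Amplifying.** Take the graph of Fact 1 on $[N_2]$ with $\lambda=N_2^{-3\delta}$. Its degree is $L=O(N_2^{3A\delta})$. For $c\in C_2$ and each vertex $b$, encode the $L$ bits $(c_v)_{v\in\Gamma(b)}$ using Fact 4, and call the result block $b$. The concatenations of these $N_2$ blocks form a code $C_3$ of length $N=O(N_2L^2)$. Let $C_\varphi$ be the span of $C_3$ and the all-ones word $\mathbf 1$. The whole construction takes polynomial time.

*The unsatisfiable case.* Suppose a word of $C_3$ suffers at most a $(1/4-\eta)$ fraction of errors, and let $e_b$ be the fraction of errors in block $b$. Decode each block. If an inner codeword is found at relative distance $\delta_b<\rho/2$, the block votes for each of its $L$ message bits with weight $1-2\delta_b/\rho$. Otherwise it votes with weight 0. Estimate each bit $c_v$ by the weighted majority over $b\in\Gamma(v)$.

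We claim that each vote of block $b$, signed toward the true bit, is at least $f(b)=\max\{-1,\,1-2e_b/\rho\}$. There are three cases:

- If the block is decoded correctly, the vote equals $1-2e_b/\rho$.
- If no codeword is found, then $e_b\ge\rho/2$, so $f(b)\le0$.
- If it is decoded wrongly, then $\delta_b\ge\rho-e_b$. The vote is at least $2\delta_b/\rho-1\ge f(b)$.

The mean of $f$ is at least $1-(\frac12-2\eta)/\rho\ge2\eta$. By (3), the fraction of wrongly estimated bits is at most $N_2^{-6\delta}/(4\eta^2)\le N_2^{-3\delta}$. The decoder of Step 2 corrects these, and re-encoding gives the word of $C_3$.

To decode $C_\varphi$, run this procedure on $w$ and on $w+\mathbf 1$, adding $\mathbf 1$ back in the second case. Return a resulting codeword within distance $(1/4-\eta)N$ of $w$. Each of $C_3$ and $\mathbf 1+C_3$ contains at most one such word, by the decoding guarantee just proved. They cannot both contain one, since all words of $C_3$ have weight at most $N/2$, which puts the two sets at distance at least $N/2$. This proves part 1.

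*The satisfiable case.* Let $W$ be the span of the words of $C_2$ of weight at most $N_2^\delta$. Each such light word affects at most $LN_2^\delta$ blocks. Its encoding therefore has weight
$$O(L^3N_2^\delta)=O\big(N_2^{(9A+1)\delta}\big)\le N^\eta.$$
A coordinate that is nonzero on the encoding of some word of $W$ is nonzero on the encoding of some light word, and so is fragile. It remains to count these coordinates.

Since $C_2$ is rich, there is a set $J$ of at least $N_2^{1-\delta}$ coordinates such that $W$ projects onto $\mathbb F_2^J$. Split $J$ into $\kappa=\lceil\log_2(1/\eta)\rceil$ parts, each of size at least $N_2^{1-2\delta}$. Apply (3) to the indicator of each part. For all but a $\kappa N_2^{-2\delta}\le\eta$ fraction of the vertices $b$, the list $\Gamma(b)$ meets every part.

For such $b$, the encodings of $W$ restrict to a subspace of dimension at least $\kappa$ on block $b$. A uniform word of this subspace has expected relative weight at least $(1-2^{-\kappa})\rho$. That expectation also equals half the fraction of coordinates on which the subspace is not identically zero. So at least a
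$$2(1-\eta)\big(\tfrac12-\eta\big)\ge1-3\eta$$
fraction of the coordinates of block $b$ are fragile. In total, at least $(1-\eta)(1-3\eta)N\ge(1-4\eta)N$ coordinates are fragile. This proves part 2. ∎
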